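# Relaxing the I.I.D. Assumption for Every Statistical Procedure

Claude

*Autonomous unpublished manuscript*

## The Price of a Constraint Is Its Redundancy

**Abstract.** Let each observation be drawn from a distribution that an adversary selects, after seeing the past, from a convex set $\mathcal D$. Bilodeau, Negrea and Roy determined what this relaxation of the i.i.d. assumption costs in prediction with expert advice. We determine, up to logarithmic factors, what it costs for an arbitrary statistical procedure. Let $R_n$ be the minimax redundancy of $n$ i.i.d. draws from $\mathcal D$. Once the number of observations exceeds $n(1+R_n)\log^2 n$ by a large constant factor, a random subsample of size $n$ is close in total variation to an i.i.d. sample from the average conditional distribution. For every $\mathcal D$ with bounded densities, there is a testing problem on which no method does substantially better. A single wrapper attains these guarantees without knowing $\mathcal D$, and it keeps the i.i.d. rate on i.i.d. data.

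## 1 Background

### 1.1 A simple example

You hold a log of $T$ records, each with a context, an action and an outcome. The actions were chosen by a system that was retrained on its own history, in ways nobody recorded. You also have an estimator or a test that is guaranteed to work on $n$ i.i.d. records from any fixed policy.

*Can you still use it, and how long must the log be?*

The records need not be independent, stationary or mixing. However, the law of each record given the past lies in a fixed convex set, which has one element for each policy.

This is the semi-adversarial model of Bilodeau, Negrea and Roy [BNR23], who built on [RST11]. They wanted guarantees that degrade gradually as the set grows, and methods that need no knowledge of the set. They achieved both for prediction with expert advice, and [NBCOR21] sharpened the bounds. We pursue the same goals for a procedure about which nothing is known except its i.i.d. guarantee.

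### 1.2 What is known beyond i.i.d. data

**Particular tasks.** Constrained adaptive adversaries have been studied for tests between two convex sets [BHLP20] and for online classification [HRS21; BK25; BSR26]. These analyses use the structure of the task.

**Arbitrary procedures, without feedback.** Diaconis and Freedman [DF80] compare a subsample with an i.i.d. sample from the empirical distribution, which is usually not in $\mathcal D$. Han and Niles-Weed [HN24] treat independent observations with differing laws. They show, under boundedness conditions, that subsamples of size $o(T)$ are nearly i.i.d. Garg et al. [GPSV23] test properties of the average law of independent observations.

**Arbitrary procedures, in other models.** The closest work is on corrupted i.i.d. samples [BLMT22; BV25], and we take from it the idea of running a method on a random subsample. There, $O(n^4\log^2|\mathcal X|)$ observations on a finite domain $\mathcal X$ reduce adaptive corruption to oblivious corruption. That adversary sees the whole sample but starts from i.i.d. data, so the two models are incomparable. Fawzi et al. [FKMO24] give a general reduction with polynomial overhead for learning quantum states, with a different target.

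### 1.3 Main result

**Motivating intuition.** A procedure with $n$ observations can detect a bias of order $n^{-1/2}$ in a given bounded statistic. By moving within $\mathcal D$, the adversary can send the procedure about $R_n$ nats, which is enough to name one of $e^{R_n}$ statistics. Among that many statistics, one will have a chance bias of order $\sqrt{R_n/T}$ in the realized data. So $T\gtrsim nR_n$ should be necessary. We prove that this is the only obstruction.

**Theorem (informal).** *In the worst case over statistical problems, and up to logarithmic factors, replacing $n$ i.i.d. observations takes*
$$T\asymp n\,\big(1+R_n(\mathcal D)\big)$$
*observations constrained by $\mathcal D$. Over constraints of Kullback–Leibler radius $\kappa$, the worst case is $T\asymp n+\kappa n^2$, up to universal constants. Neither bound requires knowledge of $\mathcal D$.*

Theorems 1, 3, 4 and 5 give the precise statements.

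## 2 Relaxing the I.I.D. Assumption

### 2.1 The setting

Let $\mathcal X$ be a standard Borel space. A *constraint* is a convex set $\mathcal D$ of probability measures on $\mathcal X$. A *mechanism* for $\mathcal D$ draws a private seed $\omega$ and then, for $t=1,\dots,T$, draws
$$X_t\sim\mu_t,\qquad \mu_t=\mu_t(\omega,X_{1:t-1})\in\mathcal D .$$
We call $(\omega,X_{1:T})$ the *path*. The setting of [BNR23] is the case where $X_t$ consists of the advice and the response, with the player's randomness placed in the seed.

The role of the population is played by the *average law*
$$\bar\mu=\frac1T\sum_{t=1}^T\mu_t .$$
It is random, it belongs to $\mathcal D$, and it equals the common law when the data are i.i.d.

A *subsample* $X^{(n)}$ lists the observations from $n$ distinct, uniformly chosen rounds, in random order. *Ghost draws* are i.i.d. from $\bar\mu$ given the path. They appear only in the analysis.

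We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H$ and $H^2\le \mathrm{KL}$. The law of a random variable is $\mathcal L(\cdot)$. The constants $C,c$, and those hidden by $\lesssim$, are universal.

### 2.2 A constraint-characterizing quantity

The *redundancy* of $\mathcal D$ is the classical quantity
$$R_n=R_n(\mathcal D)=\inf_Q\ \sup_{\mu\in\mathcal D}\ \mathrm{KL}(\mu^{\otimes n}\,\|\,Q).$$
Its definition involves only i.i.d. sampling. It is nondecreasing and subadditive in $n$, and $R_1$ is the Kullback–Leibler radius of $\mathcal D$. Our upper bounds use
$$\Gamma_n=\min\big\{(1+R_n)\log^2(en),\ \ 1+nR_1\big\}.$$

### 2.3 Examples

| Constraint | Redundancy | Upper bound on the order of $n\Gamma_n$ |
|---|---|---|
| A single law | $R_n=0$ | $n$ |
| Mixtures of $d$ laws | $R_n\le(d-1)\log(n+1)$ | $dn\log^3(en)$ |
| A $\beta$-Hölder ball of densities on $[0,1]^d$, bounded away from zero | $R_n\le C_{\mathcal D}\,n^{d/(2\beta+d)}$ [YB99] | $n^{1+d/(2\beta+d)}\log^2(en)$ |
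| $\{\mu:\mathrm{KL}(\mu\Vert\nu)\le\kappa\}$ | $R_1\le\kappa$ | $n+\kappa n^2$ |
| $\{\mu:d\mu/d\nu\le1/\sigma\}$ | $R_1\le\log(1/\sigma)$ | $n+n^2\log(1/\sigma)$ |
| The log of Section 1.1, with $K\ge2$ actions | $R_1\le\log K$ | $n^2\log K$ |

The last row follows by comparing each policy with the uniform one. It does not depend on the context or outcome spaces.

## 3 Performance of Subsampling

### 3.1 A de Finetti theorem under convex constraints

**Theorem 1.** *Fix a mechanism for $\mathcal D$ and let $T\ge8n$. Let $Z$ and $Z'$ each consist of $n$ ghost draws, and let $F$ be any $\{0,1\}$-valued function of the path. Then*
$$H^2\Big(\mathcal L(X^{(n)},Z',F),\ \mathcal L(Z,Z',F)\Big)\le C\,\frac{n\Gamma_n}{T}.$$

In particular, the subsample is within total variation $\sqrt{Cn\Gamma_n/T}$ of a mixture of i.i.d. laws from $\mathcal D$. So if an event has probability at most $\delta$ under every i.i.d. law from $\mathcal D$, it has probability at most $\delta+\sqrt{Cn\Gamma_n/T}$ on the subsample.

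The variables $Z'$ and $F$ let us draw conclusions about the realized $\bar\mu$. One consequence is concentration for U-statistics of any order.

**Corollary 2.** *Let $T\ge 8n$ and $f:\mathcal X^n\to[0,1]$, and let $U$ be the average of $f$ over all subsamples. Then*
$$\mathbb P\Big(\big|U-\textstyle\int f\,d\bar\mu^{\otimes n}\big|>\varepsilon\Big)\le C\,\dfrac{n\Gamma_n}{T\varepsilon^2}.$$

### 3.2 Can any method do better?

Subsampling discards most of the data and all of its order. In the worst case, little is lost by doing so.

A *testing problem* is a pair of disjoint sets of laws. Consider a mechanism whose average law always lies in one of them. A test *solves* the problem for that mechanism if it names the correct set with probability at least $0.9$. The test may use all of $X_{1:T}$, in order.

**Theorem 3 (every constraint).** *Suppose all members of $\mathcal D$ have density at most $M$ with respect to some probability measure. For every $n$ there is a testing problem, on an enlarged sample space, with two properties.*

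1. *It can be solved from $Cn$ i.i.d. observations.*
2. *For even $T\le c\,n(1+R_n(\mathcal D))/\log(enM)$, no test solves it for all mechanisms whose constraint has the form $\mathrm{conv}(\mathcal D\cup\{\pi\})$.*

Adjoining one law $\pi$ raises $R_n$ by at most $\log(n+1)$, the redundancy of coding which draws came from $\pi$. So Theorem 3 matches Theorem 1 up to logarithmic factors.

In terms of the radius, the match is exact.

**Theorem 4 (every radius).** *For every $n$ and $\kappa\ge0$, there is a testing problem that can be solved from $Cn$ i.i.d. observations, but that no test solves for all mechanisms with $R_1\le\kappa$ when $T\le c(n+\kappa n^2)$. For $12/n\le\kappa\le3$, the problem is uniformity testing.*

For small $\kappa$, the hard instances have every $\mu_t$ within a factor $1\pm O(\sqrt\kappa)$ of uniform. Independent draws from such laws are nearly i.i.d. after shuffling [HN24], so the cost comes from feedback.

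## 4 An Adaptive Algorithm

The right subsample size depends on $\mathcal D$, which is unknown. Sizes that are too small give reliable but coarse answers, and sizes that are too large may give arbitrary ones. We therefore take the largest size that agrees with all smaller ones. This is Lepski's method [Lep90], combined with the median device of [NY83].

Let $\mathcal P$ be any set of laws, and let $\theta$ be a measurable map from $\mathcal P$ to a separable metric space. Suppose estimators $\hat\theta_n$ and nonincreasing radii $r_n$ satisfy
$$\mu^{\otimes n}\big\{\mathrm{dist}(\hat\theta_n,\theta(\mu))\le r_n\big\}\ge0.9\qquad\text{for all }\mu\in\mathcal P .$$
Testing is the case of a two-point metric space.

**Adaptive Subsampling.**

1. For each power of two $n\le T/8$, evaluate $\hat\theta_n$ on $\lceil T/n\rceil$ independently chosen subsamples.
2. Let $\tilde\theta_n$ be the first of these estimates that is within $6r_n$ of more than half of them. If there is none, take the first estimate.
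3. Output $\tilde\theta_{\hat n}$, where $\hat n$ is the largest size such that $\mathrm{dist}(\tilde\theta_{\hat n},\tilde\theta_n)\le18r_n$ for all smaller sizes $n$.

**Theorem 5.** *For every constraint, every mechanism for it with $\bar\mu\in\mathcal P$ almost surely, and every power of two $n\le T/8$,*
$$\mathbb P\Big(\mathrm{dist}\big(\tilde\theta_{\hat n},\theta(\bar\mu)\big)>27r_n\Big)\le C\,\frac{n\Gamma_n}{T}.$$

On i.i.d. data $\Gamma_n=1$, so the original guarantee holds with $n$ a constant fraction of $T$. The subsamples contain $O(T\log T)$ observations in total.

## 5 Proof Details

**Reduction to a finite space.** It suffices to prove Theorem 1 for finite $\mathcal X$. The Hellinger distance is a supremum over finite partitions of $\mathcal X$, and passing to cells does not increase $R_m$. The cells of the $X_t$ form a mechanism for the image of $\mathcal D$, once the seed includes the randomness needed to regenerate $X_t$ from its cell. Sections 5.1–5.4 therefore take $\mathcal X$ finite.

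**Standard facts.** For nonnegative vectors, let
$$\mathrm{kl}(u,v)=\sum_x\big[u_x\log(u_x/v_x)-u_x+v_x\big].$$
This extends KL, and it equals the KL divergence between vectors of independent Poisson counts with means $u$ and $v$. We have
$$\sum_x\frac{(u_x-v_x)^2}{2\max(u_x,v_x)}\le \mathrm{kl}(u,v)\le\sum_x\frac{(u_x-v_x)^2}{v_x},\tag{1}$$
$$\mathbb E\,\mathrm{kl}(U,v)=\mathbb E\,\mathrm{kl}(U,\mathbb EU)+\mathrm{kl}(\mathbb EU,v).\tag{2}$$
If $\rho$ is a random element of $\mathcal D$ and $Z_1,Z_2,\dots$ are i.i.d. from $\rho$, then
$$I(\rho;Z_{1:m})\le R_m .\tag{3}$$
For $S\subseteq[T]$, we write $\bar\mu_S$ for the average of $\mu_t$ over $t\in S$.

### 5.1 Technique 1: exchangeable replacements cost $\sqrt n$ steps

Replacing $n$ coordinates one at a time normally costs $n$ times the distance of one step. Under exchangeability it costs only $\sqrt n$ times that distance.

**Lemma 6.** *Let $T\ge4n$. Let $V$ and $(A_i,B_i)_{i\le T}$ be finite-valued, with the pairs exchangeable given $V$. Let $\xi_i$ be independent Bernoulli$(s)$ variables, independent of these. Put $Y_i=A_i$ if $\xi_i=1$ and $Y_i=B_i$ otherwise, and define*
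$$\eta(s)=H^2\big(\mathcal L(V,A_1,Y_{2:2n}),\ \mathcal L(V,B_1,Y_{2:2n})\big).$$
*Then*
$$H\big(\mathcal L(V,A_{1:n}),\mathcal L(V,B_{1:n})\big)\le\int_0^1\sqrt{\frac{3n\,\eta(s)}{2s(1-s)}}\,ds .$$

*Proof.* Let $\zeta_i=(\xi_i-s)/(s(1-s))$ and $\mathcal G_m=\sigma(V,Y_{1:m})$. The score for $s$ of the observation $(V,Y_{1:m})$ is $\sum_{i\le m}\mathbb E[\zeta_i\mid\mathcal G_m]$. It is a martingale in $m$, so its second moment $J_m$ is nondecreasing. The sequence $\beta_m=\mathbb E\big(\mathbb E[\zeta_1\mid\mathcal G_m]\big)^2$ is also nondecreasing.

Fix $2\le m\le2n$, and put
$$u_i=\mathbb E[\zeta_i\mid\mathcal G_m],\qquad w_i=\mathbb E[\zeta_i\mid V,Y_i,Y_{3:m}].$$
Since $w_2$ is independent of $\xi_1$, we have $\mathbb Eu_1w_2=\mathbb E\zeta_1w_2=0$. Likewise $\mathbb Eu_2w_1=0$. Hence
$$\mathbb Eu_1u_2=\mathbb E(u_1-w_1)(u_2-w_2)-\mathbb Ew_1w_2 .$$
By Cauchy–Schwarz, the first term is at most $\beta_m-\beta_{m-1}$. The $T-m+2$ variables $w_i$ with $i\notin\{3,\dots,m\}$ are exchangeable, and their sum has nonnegative second moment. This gives $-\mathbb Ew_1w_2\le\beta_{m-1}/(T-m+1)$.

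Now $J_m=m\beta_m+m(m-1)\mathbb Eu_1u_2$ and $m-1\le T-m+1$, so
$$J_m/m\le m\beta_m-(m-1)\beta_{m-1}+\beta_{m-1}.$$
Summing over $n<m\le2n$ gives $J_n/2\le3n\beta_{2n}$.

Let $p,q$ be the two mass functions in the definition of $\eta(s)$. Bayes' rule and Cauchy–Schwarz give
$$\beta_{2n}=\sum\frac{(p-q)^2}{sp+(1-s)q}\le\frac{\eta(s)}{s(1-s)} .$$
Finally, the square root of the mass function of $(V,Y_{1:n})$ moves in $\ell_2$ at speed $\frac12\sqrt{J_n}$ as $s$ varies. Integrate from $0$ to $1$. ∎

Averaging over the number of revealed coordinates is familiar from correlation rounding [RT12].

### 5.2 Technique 2: redundancy controls random averages

**Lemma 7.** *Let $j\ge1$.*

*(a) If $\rho_1,\dots,\rho_j$ are i.i.d. random elements of $\mathcal D$ with mean $\nu$ and average $\bar\rho$, then*
$$\mathbb E\sum_x\rho_1(x)\log_+\frac{\rho_1(x)}{ej\,\nu(x)}\ \le\ \mathbb E\,\mathrm{KL}(\bar\rho\|\nu)\ \le\ \frac{2R_j}{j}.$$

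*(b) Fix $\mu_1,\dots,\mu_T\in\mathcal D$. Let $S$ be a uniform $j$-subset of $[T]$, let $\gamma_t$ be independent standard exponentials, and put $G=\sum_{t\in S}\gamma_t\mu_t$. Then*
$$\mathbb E\,\mathrm{KL}(\bar\mu_S\|\bar\mu)\le\frac{2R_j}{j},\qquad \mathbb E\,\mathrm{kl}(G,j\bar\mu)\le4+16R_j .$$

*Proof.* (a) The first inequality follows from the scalar bound $\mathrm{kl}(y,v)\ge y\log_+(y/(ev))$ and from $\bar\rho\ge\rho_l/j$ for each $l$.

For the second, generate $Z_1,Z_2,\dots$ by choosing independent uniform labels $l\in[j]$ and sampling from $\rho_l$. For $0\le m<j$, let $c_m=I(\rho_{m+1};Z_1\mid\rho_{1:m})$, so that $\sum_mc_m=\mathbb E\,\mathrm{KL}(\bar\rho\|\nu)$. By independence, $c_m=I(\rho_{m+1};Z_1,\rho_{1:m})$. By symmetry, this is nondecreasing in $m$.

The draws $Z_{1:m}$ use at most $m$ labels. Revealing these labels and their $\rho_l$ can only lower the conditional entropy of $Z_{m+1}$. Therefore
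$$I(\rho_{1:j};Z_{m+1}\mid Z_{1:m})\ge I(\rho_{1:j};Z_1\mid\rho_{1:m})=\sum_{l\ge m}c_l .$$
Summing over $m$ and using (3) gives $R_j\ge\sum_l(l+1)c_l\ge\frac j2\sum_lc_l$.

(b) A continuous convex function of a sample sum has no larger mean under sampling without replacement than with replacement [Hoe63, Theorem 4]. Applying this for each $x$ reduces the first bound to (a).

For the second, let $G_1=\sum_{t\in S}\mu_t$ and $G_2=2\sum_{t\in S'}\mu_t$, where $S'$ keeps each element of $S$ independently with probability $1/2$. Given $S$, both $G$ and $G_2$ have mean $G_1$, and their coordinates have the same variances. Also $G_2\le2G_1$. So (1) gives $\mathbb E\,\mathrm{kl}(G,G_1)\le4\,\mathbb E\,\mathrm{kl}(G_2,G_1)$. By (2),
$$\mathbb E\,\mathrm{kl}(G,j\bar\mu)\le4\,\mathbb E\,\mathrm{kl}(G_2,j\bar\mu)=4\,\mathbb E\Big[\mathrm{kl}(2|S'|,j)+2|S'|\,\mathrm{KL}(\bar\mu_{S'}\|\bar\mu)\Big]\le4(1+4R_j).\qquad∎$$

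### 5.3 Technique 3: one more observation looks like a ghost draw

Fix $T\ge8n$ and $0\le j<2n$, and put $a=n-j/2\in[\frac12,n]$. Let $S$ be a uniform $j$-subset of $[T]$ and let $\tau$ be uniform on $S^c$, both independent of the path.

Let $\tilde Z$ consist of $3n$ ghost draws. Let $N$ be the vector of symbol counts of a Poisson$(a)$ number of further ghost draws. Write $\langle X_S\rangle$ for the symbol counts of $(X_t)_{t\in S}$, and define
$$W=\big(\tilde Z,\ \langle X_S\rangle+N\big).$$
Finally, let $X'$ be a fresh draw from $\bar\mu_{S^c}$.

**Lemma 8.** *In this setting,*
$$\mathrm{KL}\big(\mathcal L(X_\tau,W,F)\,\|\,\mathcal L(X',W,F)\big)\lesssim\frac1T\min\Big\{1+nR_1,\ (1+R_n)\Big(\log(en)+\frac na\Big)\Big\}.$$

The difficulty is that $W$ contains real observations, which affect later rounds and may have arbitrarily large entropy. We compare the true experiment with one in which $W$ is fixed in advance.

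*Proof.* **Step 1: change of measure.** Fix $S$, and let $P_S$ be the law of the true experiment, including any auxiliary variables. Call another experiment on the same outcome space *blind* if:

- $W$ is determined before round 1; and
- in each round $t\notin S$, $X_t$ is drawn from $\mu_t$ with fresh randomness.

A blind experiment may fail to finish, so its law $\tilde P_S$ may have mass less than one.

For a real function $g$ and $b\in\{0,1\}$, let
$$\Delta_b=\sum_{t\notin S}\Big[g(X_t,W,b)-\sum_x\mu_t(x)\big(e^{g(x,W,b)}-1\big)\Big].$$
In a blind experiment the exponentials of the partial sums form a supermartingale, because $y\le e^{y-1}$. So $\int e^{\Delta_b}d\tilde P_S\le1$ for each $b$, and $\int e^{\Delta_F}d\tilde P_S\le2$. By Jensen's inequality,
$$\mathbb E[\Delta_F\mid S]\le \mathrm{KL}(P_S\|\tilde P_S)+\log2 .$$
This is the usual information bound on selection bias; compare [RZ16]. Average over $S$ and use the formula $\mathrm{KL}(P\|Q)=\sup_g\{Pg-Q(e^g-1)\}$. The result is
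$$(T-j)\,\mathrm{KL}\big(\mathcal L(X_\tau,W,F)\,\|\,\mathcal L(X',W,F)\big)\le\mathbb E\,\mathrm{KL}(P_S\|\tilde P_S)+\log2.\tag{4}$$

**Step 2: the radius bound.** Let $\nu=\mathbb E\bar\mu$. Draw $(X_t)_{t\in S}$ and all the ghost draws in advance from $\nu$. This experiment is blind. Both $\bar\mu$ and the law $\mu_t$ of a uniformly chosen round are random elements of $\mathcal D$ with mean $\nu$. The chain rule and (3) therefore give
$$\mathbb E\,\mathrm{KL}(P_S\|\tilde P_S)\le(j+3n+a)R_1\le5nR_1 .$$
This proves the first bound. Below we ignore symbols with $\nu(x)=0$, which never occur.

**Step 3: Poisson clocks.** For the second bound we use soft local times [PT15]. Add to the true experiment independent standard exponentials $(\gamma_t)_{t\in S}$, and put
$$G=\sum_{t\in S}\gamma_t\mu_t,\qquad U_t=\sum_{r\in S,\ r\le t}\gamma_r\mu_r(X_t).$$
For a family of functions $f=(f_x)$ on $[0,\infty)$, write
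$$\Sigma[f]=\sum_{t\in S}f_{X_t}(U_t),\qquad \mathcal I[f]=\sum_x\int_0^{G(x)}f_x(u)\,du .$$

Given positive bounded intensities $\psi=(\psi_x)$, consider the following construction. For each symbol $x$, draw in advance an independent Poisson process on $[0,\infty)$ with intensity $\psi_x$, and place a marker at $0$. In a round $t\in S$, move each marker $x$ at speed $\mu_t(x)$ until some marker meets a new point. That symbol is $X_t$, and the elapsed time is $\gamma_t$. If no point is ever met, the experiment fails. The seed and the other rounds are generated as usual.

Given the past, the processes beyond the markers remain independent and Poisson. So if the markers are at $(u_x)$, the pair $(X_t,\gamma_t)$ has density at $(x,y)$ equal to
$$\mu_t(x)\,\psi_x\big(u_x+y\mu_t(x)\big)\exp\Big(-\sum_{x'}\int_{u_{x'}}^{u_{x'}+y\mu_t(x')}\psi_{x'}\Big).$$
In the true experiment this density is $\mu_t(x)e^{-y}$. The likelihood ratio of the construction to the true experiment is thus $\exp(\Sigma[\log\psi]-\mathcal I[\psi-1])$.

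Two facts hold in the true experiment, for nonrandom $f\ge0$:
$$\mathbb E\exp\big(\Sigma[f]-\mathcal I[e^f-1]\big)\le1\quad(f\text{ bounded}),\qquad\qquad \mathbb E\,\Sigma[f]=\mathbb E\,\mathcal I[f].\tag{5}$$
The first is the total mass of the construction with $\psi=e^f$. The second follows round by round from the identity $\mathbb E\,\varphi(\gamma)=\mathbb E\int_0^\gamma\varphi$ for a standard exponential $\gamma$.

**Step 4: the second blind experiment.** Let
$$\tilde\mu=\Big(1-\frac1{2n}\Big)\mathbb E[\bar\mu\mid\tilde Z]+\frac{\nu}{2n}.$$
By (3), the mutual information between the path and $\tilde Z$ is at most $3R_n$. Successive ghost draws add nonincreasing amounts of information, so one further draw adds at most $R_n/n$. Hence
$$\mathbb E\,\mathrm{KL}(\bar\mu\|\tilde\mu)\le(1+R_n)/n.\tag{6}$$

Draw $\tilde Z$ first, from its true marginal law. Then run the construction of Step 3 with
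$$\psi_x(u)=\Big(1+\frac{(u-j\tilde\mu(x))_+}{a\tilde\mu(x)}\Big)^{-2}.$$
At the end, let $N(x)$ be the number of points of process $x$ that were *not* met. Then $\langle X_S\rangle+N$ counts all the points, so it is fixed before round 1. The experiment is therefore blind.

Given everything else, $N$ is Poisson with means $\lambda(x)=\int_{G(x)}^\infty\psi_x$. In the true experiment its means are $a\bar\mu$. Put $h=-\log\psi\ge0$. Since $\mathcal I[\psi-1]\le0$, the likelihood ratio of Step 3 gives
$$\mathbb E\,\mathrm{KL}(P_S\|\tilde P_S)\le3R_n+\mathbb E\,\mathrm{kl}(a\bar\mu,\lambda)+\mathbb E\,\Sigma[h].\tag{7}$$
These expectations, and those below, are under the true experiment and include the average over $S$.

**Step 5: the Poisson term.** Let $\phi(z)=(1+z)\log(1+z)-z$, and define
$$z_x=\frac{|G(x)-j\tilde\mu(x)|}{a\tilde\mu(x)},\qquad \Phi=\sum_xa\tilde\mu(x)\,\phi(z_x).$$
We have $\phi(ky)\le\max(k,k^2)\phi(y)$ for $k,y\ge0$, and $\phi(|y|)\le\phi(y)$ for $y\ge-1$. These give $\Phi\le(2n/a)\,\mathrm{kl}(G,j\tilde\mu)$. Given the path and $\tilde Z$, the mean of $G$ is $j\bar\mu$. So (2), (6) and Lemma 7(b) give
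$$\mathbb E\Phi\lesssim(1+R_n)\,n/a.\tag{8}$$

Direct integration shows that $\mathcal I[h]\le2\Phi$. It also shows that $\lambda(x)=a\tilde\mu(x)y_x$, where $y_x$ is either $1+z_x$ or $1/(1+z_x)$.

For scalars, Young's inequality gives $-r\log y\le\mathrm{kl}(r,1)+1/y-1$. Therefore
$$\mathrm{kl}(r,y_x)\le2\,\mathrm{kl}(r,1)+y_x+\frac1{y_x}-2=2\,\mathrm{kl}(r,1)+\frac{z_x^2}{1+z_x}\le2\,\mathrm{kl}(r,1)+2\phi(z_x).$$
Taking $r=\bar\mu(x)/\tilde\mu(x)$ and summing with weights $a\tilde\mu(x)$ yields
$$\mathrm{kl}(a\bar\mu,\lambda)\le2a\,\mathrm{KL}(\bar\mu\|\tilde\mu)+2\Phi.\tag{9}$$

**Step 6: the clock term.** This term vanishes if $j=0$, so let $j\ge1$. The function $h$ depends on $\tilde Z$, and through it on future rounds, so (5) does not apply directly. We split $h$ at the level $\Lambda=2\log(1+44n^4)\lesssim\log(en)$.

For the lower part, take $f=\min(h/\Lambda,1)$, so that $e^f-1\le2h/\Lambda$. The first fact in (5) would hold if $\tilde Z$ were independent of the path. Changing measure from that product law costs at most $3R_n$. Thus
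$$\mathbb E\,\Sigma[\min(h,\Lambda)]\le3\Lambda R_n+2\,\mathbb E\,\mathcal I[h]\le3\Lambda R_n+4\,\mathbb E\Phi.\tag{10}$$

For the upper part, $a\tilde\mu\ge\nu/(4n)$ implies
$$(h_x(u)-\Lambda)_+\le2\log_+\frac{u}{11n^3\nu(x)} .$$
The right side is nonrandom, so the second fact in (5) applies to it.

Write $G=|G|\rho$, where $|G|=\sum_{t\in S}\gamma_t$. Then $\rho$ is a random element of $\mathcal D$ with mean $\nu$. It is independent of $|G|$, because normalized exponentials are independent of their sum. Hence
$$
\begin{aligned}
\tfrac12\,\mathbb E\,\Sigma[(h-\Lambda)_+]&\le\mathbb E\sum_xG(x)\log_+\frac{G(x)}{11n^3\nu(x)}\\
&\le j\,\mathbb E\sum_x\rho(x)\log_+\frac{\rho(x)}{en\,\nu(x)}+\frac{e\,\mathbb E|G|^2}{11n^2}\ \le\ 4R_n+1 .
\end{aligned}\tag{11}
$$
The last step uses Lemma 7(a) with $n$ copies of $\rho$, and $\mathbb E|G|^2=j(j+1)\le4n^2$.

Combining (6)–(11) gives $\mathbb E\,\mathrm{KL}(P_S\|\tilde P_S)\lesssim(1+R_n)(\log(en)+n/a)$. Now apply (4). ∎

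### 5.4 Proof of Theorem 1

Apply Lemma 6 with $V=(Z',F)$, with $A_i=X_{\sigma(i)}$ for a uniform permutation $\sigma$, and with ghost draws $B_i$.

By convexity of $H^2$, we may bound $\eta(s)$ conditionally on the number $j$ of ones among $\xi_2,\dots,\xi_{2n}$. Put
$$\ell=2n-1-j,\qquad S=\{\sigma(i):2\le i\le2n,\ \xi_i=1\},\qquad\tau=\sigma(1).$$
Then $A_1=X_\tau$, and $Y_{2:2n}$ is a uniform shuffle of $(X_t)_{t\in S}$ together with $\ell$ ghost draws. In the notation of Lemma 8, $a=(\ell+1)/2$. We pass from $X_\tau$ to $B_1$ through $X'$.

*From $X_\tau$ to $X'$.* The total count $|N|$ can be read from $W$, and it is independent of the path, $S$ and $\tau$. By Markov's inequality, $|N|\le\ell$ with probability at least $1/2$.

On that event, $(V,Y_{2:2n})$ can be simulated from $(W,F)$. Use $n$ entries of $\tilde Z$ as $Z'$, add $\ell-|N|$ other entries to the pooled counts, and shuffle. The squared Hellinger distance between the laws in Lemma 8 is the average of its conditional values given $|N|$. So this step costs, in $H^2$, at most twice the bound of Lemma 8.

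*From $X'$ to $B_1$.* This step costs at most $\mathbb EH^2(\bar\mu_{S^c},\bar\mu)$, which is zero if $j=0$. Otherwise let $q=j/T\le1/4$. Convexity and the triangle inequality give
$$H^2(\bar\mu_{S^c},\bar\mu)\le qH^2(\bar\mu_{S^c},\bar\mu_S)\le2qH^2(\bar\mu_{S^c},\bar\mu)+2qH^2(\bar\mu_S,\bar\mu).$$
By Lemma 7(b), the cost is at most $4q\cdot2R_j/j\le16R_n/T$.

It remains to average over $j$. Since $\ell$ is Binomial$(2n-1,1-s)$, we have $\mathbb E[n/a]\le\min\{2n,1/(1-s)\}$. Therefore
$$\eta(s)\lesssim\frac1T\min\Big\{1+nR_1,\ (1+R_n)\Big(\log(en)+\min\Big\{2n,\frac1{1-s}\Big\}\Big)\Big\}.$$
The theorem follows from Lemma 6 and the two integrals
$$\int_0^1\frac{ds}{\sqrt{s(1-s)}}=\pi,\qquad\int_0^1\sqrt{\frac{\min\{2n,1/(1-s)\}}{s(1-s)}}\,ds\lesssim\log(en).\qquad∎$$

### 5.5 Proofs of Corollary 2 and Theorem 5

The variable $F$ has the same law on both sides of Theorem 1. So if the two laws are at total variation at least $\varepsilon$ given $F=1$, then
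$$\mathbb P(F=1)\lesssim\frac{n\Gamma_n}{T\varepsilon^2}.\tag{12}$$
Corollary 2 follows by letting $F$ indicate $U-\int f\,d\bar\mu^{\otimes n}>\varepsilon$, and then the opposite deviation.

For Theorem 5, let $p_n$ be the probability, given the path, that $\hat\theta_n(X^{(n)})$ is within $3r_n$ of $\theta(\bar\mu)$. Let $F$ indicate $p_n\le0.6$. Given $F=1$:

- $\hat\theta_n(Z)$ is within $2r_n$ of $\hat\theta_n(Z')$ with probability at least $0.81$;
- $\hat\theta_n(X^{(n)})$ is within $2r_n$ of $\hat\theta_n(Z')$ with probability at most $0.6+0.1$.

So (12) gives $\mathbb P(p_n\le0.6)\lesssim n\Gamma_n/T$.

Call a size $n$ *good* if more than half of its estimates are within $3r_n$ of $\theta(\bar\mu)$. Given a path with $p_n>0.6$, Chebyshev's inequality shows that $n$ fails to be good with probability at most $25n/T$. Since $\Gamma_n$ is nondecreasing, the failure probabilities sum geometrically. All sizes $m\le n$ are therefore good, except with probability $\lesssim n\Gamma_n/T$.

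On that event each $\tilde\theta_m$ with $m\le n$ is within $9r_m$ of $\theta(\bar\mu)$, because two majorities intersect. Thus $n$ passes the comparison in step 3 of the algorithm, so $\hat n\ge n$. The error is at most $18r_n+9r_n$. ∎

### 5.6 Proof of Theorem 3

The adversary first supplies data on many questions, and then uses $\mathcal D$ to announce which question must be answered.

**A code in $\mathcal D$.** Let $k\ge0$ be the largest integer for which there are $\rho_1,\dots,\rho_{2^k}\in\mathcal D$ with pairwise $H^2\ge k/n$. By maximality, $\mathcal D$ has a cover with fewer than $2^{k+1}$ centres and squared Hellinger radius $(k+1)/n$.

Mix each centre with the dominating measure, giving the latter weight $1/n$. The squared radius becomes at most $(k+3)/n$, and all density ratios are at most $nM$. We use the inequality [BM98, Lemma 5]
$$\mathrm{KL}(P\|Q)\le\big(2+\log\|dP/dQ\|_\infty\big)H^2(P,Q).$$
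Taking the uniform mixture of the $n$th powers of the new centres gives
$$R_n\le(k+1)\log2+(k+3)\big(2+\log(nM)\big).$$
So $1+R_n\lesssim(k+1)\log(enM)$, and it suffices to treat even $T\le n(k+1)/2$.

**The problem.** Adjoin a disjoint copy of $\{\pm1\}^{2^k}$ to $\mathcal X$. For $v\in\{\pm1\}^{2^k}$, let $\pi_v$ be the product law on this copy with coordinate means $v_q/(2\sqrt n)$. The two hypotheses are
$$\mathcal P_\pm=\big\{\tfrac12\rho_q+\tfrac12\pi_v:\ v_q=\pm1\big\}.$$
For $k\ge1$, maximum likelihood identifies $q$ from $12n$ draws of $\rho_q$ with error at most $2^k(1-k/(2n))^{12n}\le0.01$. A majority vote over $O(n)$ draws of $\pi_v$ then finds $v_q$. So $Cn$ i.i.d. observations suffice.

**The mechanism.** Choose $v$ uniformly, and draw the first $T/2$ observations from $\pi_v$. Let $y_q$ be the list of their $q$th coordinates, and let $P_\pm$ be its mass function when $v_q=\pm1$.

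Accept each $q$ independently with probability $\min(P_+,P_-)(y_q)/P_{v_q}(y_q)$. Draw the remaining observations from $\rho_q$ for the first accepted $q$, or from $\rho_1$ if there is none. The constraint is $\mathrm{conv}(\mathcal D\cup\{\pi_v\})$, and $\bar\mu=\frac12\rho_q+\frac12\pi_v$.

We have $\mathrm{KL}(P_+\|P_-)\le T/n\le(k+1)/2$. Also $\sum\min(P_+,P_-)\ge\frac12e^{-\mathrm{KL}(P_+\|P_-)}$ [Tsy09, Lemma 2.6]. So the probability that no index is accepted is at most $\exp(-2^{k-1}e^{-(k+1)/2})<3/4$.

The coordinates are independent, and for either sign
$$\mathbb P(v_q=\pm1,\ y_q=y,\ q\text{ accepted})=\tfrac12\min(P_+,P_-)(y).$$
Hence, given that $q$ is the first accepted index, $v_q$ is a fair sign independent of all the data. Every test errs with probability at least $1/8$ on average over $v$, and so for some $v$. ∎

### 5.7 Proof of Theorem 4

**Case $\kappa<12/n$.** Here $n+\kappa n^2\le13n$. Finding the sign of a coin's bias $\pm1/(2\sqrt n)$ already takes order $n$ i.i.d. observations.

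**Case $12/n\le\kappa\le3$.** The adversary hides in the manner of Kyle's informed trader [Kyl85]. Let $\alpha^2=\kappa/12$ and $k=\lceil n^2\alpha^4\rceil$. On $[k]\times\{\pm1\}$, put
$$\mu_\vartheta(i,y)=\frac{1+y\vartheta_i}{2k}.$$
The problem is to distinguish the uniform law from laws at total variation at least $\alpha/4$ from it. This takes $O(\sqrt k/\alpha^2)=O(n)$ i.i.d. observations [VV17].

For $v\in\{\pm1\}^k$, let
$$\mathcal D_v=\big\{\mu_\vartheta:\ \|\vartheta\|_\infty\le2\alpha,\ \langle\vartheta,v\rangle\ge\alpha k/2\big\}.$$
This set is convex, lies inside the alternative, and has $R_1\le4\alpha^2\le\kappa$.

Choose $v$ uniformly. In round $t$, use $\vartheta=\alpha(v-m_{t-1})$, where $m_t=\mathbb E[v\mid X_{1:t}]$. Given the past observations, $\vartheta$ has mean zero, so the data are exactly i.i.d. uniform.

The posterior of $v$ remains a product. Observing $(i,y)$ changes only coordinate $i$ of its mean, from $m$ to $m+\alpha y(1-m^2)$. So $\mathbb E\|m_T\|_2^2\le\alpha^2T$. If $T\le k/(8\alpha^2)$, Doob's inequality shows that, with probability at least $1/2$, $\|m_t\|_2^2\le k/4$ throughout. While this holds, $\mu_\vartheta\in\mathcal D_v$.

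If it ever fails, switch permanently to $\vartheta=\alpha v$. This gives a mechanism for $\mathcal D_v$ whose data, averaged over $v$, are within total variation $1/2$ of i.i.d. uniform. Every test therefore errs with probability at least $1/4$ under the uniform law or under some $\mathcal D_v$. Finally, $k/(8\alpha^2)\ge\kappa n^2/96$.

**Case $\kappa>3$.** We run the classical binary-search adversary for thresholds in many groups at once. Let $k=n^2$ and $d=\lfloor\kappa/\log2\rfloor-2\ge\kappa/3$.

An observation consists of a group $i\in[k]$, a position $x\in[2^d-1]$ and a label $y\in\{\pm1\}$. Consider only laws giving each group mass at most $2/k$. Their divergence from uniform is at most $(d+2)\log2\le\kappa$.

The null is the convex set of such laws under which the label is a fair sign independent of $(i,x)$. For $v\in\{0,\dots,2^d-1\}^k$, let $\mathcal D_v$ be the convex set of such laws under which $y=+1$ exactly when $x\le v_i$. The alternative is $\bigcup_v\mathcal D_v$.

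A batch of $2n+1$ i.i.d. observations contains two from one group with probability at least $1-e^{-2}$. Under the null, the first such pair contradicts every threshold with probability at least $1/4$. Under the alternative it never does. So a constant number of batches solves the problem.

Now let $T\le kd/2$. In each round, pick uniformly among the groups visited fewer than $d$ times; there are at least $k/2$ of them. Use the position that bisects the thresholds still consistent with that group's labels. For uniform $v$, each label is a fresh fair sign. The data then have the same law as under the null mechanism that uses the same rule, so no test beats guessing. Finally, $kd/2\ge\kappa n^2/6$. ∎

## 6 Summary

1. Under any convex constraint, a random subsample behaves like an i.i.d. sample from the average conditional law. The overhead is governed by the redundancy of the constraint.
2. For every constraint with bounded densities, enlarged by one law, this overhead is necessary up to logarithmic factors, whatever method is used.
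3. Along the spectrum of Kullback–Leibler radii, the exact order is $n+\kappa n^2$.
4. One algorithm attains these guarantees for all constraints at once.

The lower bounds are worst-case over problems, and particular tasks, such as estimating a bounded mean, can be much cheaper. We do not know whether the factor $\log^2(en)$ in $\Gamma_n$ can be removed.
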